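# Differentially Private Data Cubes Online: The Price of Consistency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private data cube is *consistent* if its published counts roll up correctly. When the workload is known in advance, consistency is a cheap post-processing step. We study the online case, in which queries arrive one at a time and no answer can be revised.

Consider $T$ count queries, each over an arbitrary set of base cells, on a cube with $N$ base cells and any number of rows. We determine the optimal worst-case error, up to constant factors, over all differentially private (DP) algorithms whose answers agree with one real-valued base cuboid. Under $\epsilon$-DP with $\epsilon\le1$ and $\ln N\le T\le N/2$, the optimal mean squared error is $\Theta(T\ln^2(N/T)/\epsilon^2)$ if the queries do not depend on the answers. If they may, the optimal expected maximum error is $\Theta(T\ln(N/T)/\epsilon)$. We give matching bounds for all other $T\ge2$ and $N$, and for $(\epsilon,\delta)$-DP with $\delta\le10^{-4}\epsilon^2$.

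A nonnegative base cuboid can cost much more. On a cube with $O(\lambda^2)$ dimensions of cardinality at most $\lambda$, three non-adaptive requests for 2-dim cuboids force average cell error $\Omega(\sqrt\lambda/\epsilon)$ in one of them. Error $O(\ln\lambda/\epsilon)$ is possible if the algorithm may be offline, or inconsistent, or negative. For adaptive count queries with $N\ge2^T$, the optimal $\epsilon$-DP error with a nonnegative base cuboid is $\Theta(T^2/\epsilon)$.

**Keywords:** OLAP, data cube, differential privacy, consistency, online algorithms

## 1. INTRODUCTION

Analysts explore a data cube step by step. They look at one cuboid, drill into a cell, and then add up several cells they have already seen. If the fact table is sensitive, every count must carry noise, and the noisy counts should still add up. Suppose a health agency reports 410 admissions for one clinic on Monday and 385 for another on Tuesday. When it is asked for the combined figure on Wednesday, it must say 795 or contradict itself.

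Ding, Winslett, Han, and Li [9] treat noise and consistency for a workload known in advance. They measure a carefully chosen set of cuboids, the *noise sources*, and reconcile the measurements by least squares. Reconciliation even lowers the variance. For cubes too large to publish, they sketch an online variant and leave open how its privacy budget should be allocated.

Their reconciliation step does not carry over to the online setting, because it revises earlier values. Without revision, each answer commits the publisher to everything that can be derived from it, including aggregates nobody has requested yet.

Two simple methods are consistent online. One adds noise to the base cuboid, and its variance grows with the number $N$ of base cells. The other adds noise to each query that is not determined by earlier ones, and its variance can grow exponentially with the number $T$ of queries. Stronger interactive methods [14, 23, 24] do not promise consistency. We are not aware of previous work that determines the optimal error under this requirement.

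**Contributions.** We determine that error for count queries over arbitrary sets of base cells. Consistency has the same meaning as in [9]: all answers are sums over a single base cuboid with real entries. For $\epsilon$-DP with $\epsilon\le1$, in the worst case over tables and queries, the optimal errors are as follows (Theorems 1 and 2).

| Number of queries | Non-adaptive: max mean squared error | Adaptive: expected max error |
|---|---|---|
| $2\le T\le\ln N$ | $\Theta(T^3/\epsilon^2)$ | $\Theta(T^2/\epsilon)$ |
| $\ln N\le T\le N/2$ | $\Theta(T\ln^2(N/T)/\epsilon^2)$ | $\Theta(T\ln(N/T)/\epsilon)$ |
| $T\ge N/2$ | $\Theta(N/\epsilon^2)$ | $\Theta(N/\epsilon)$ |

The theorems are also tight for $(\epsilon,\delta)$-DP with $\delta\le10^{-4}\epsilon^2$. One algorithm attains all the upper bounds. It chooses its noise sources online, by weighted least squares with weights that only increase. The lower bounds hold for all consistent algorithms, including biased, data-dependent, and inefficient ones.

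One consequence is an exponential loss of capacity. A table with $n\le N$ rows supports only $O(\epsilon n)$ consistent adaptive queries if the error is to be a small constant fraction of $n$ (Corollary 1). When $\epsilon n\gg\ln N$, exponentially many queries can be answered online without consistency [14], or offline with it [6].

We then require the base cuboid to be nonnegative, as it is in synthetic data. Even ordinary cuboid queries become expensive. For each fixed $k\ge2$, on a cube with $O(\lambda^2)$ dimensions of cardinality at most $\lambda$, just $k+1$ cuboids of at most $k$ dimensions force error $\Omega(\lambda^{(k-1)/2}/\epsilon)$ (Theorem 3). Any two of the properties *online*, *consistent*, and *nonnegative* can be had with error $O(\ln\lambda/\epsilon)$ (Theorem 4).

For adaptive count queries we give a nonnegative algorithm that is optimal when $N\ge2^T$ (Theorem 5). We do not determine the nonnegative optimum when $\ln N\ll T\ll N$.

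**Organization.** Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 chooses its weights and its noise. Section 5 gives the lower bounds, and Section 6 treats nonnegativity. Sections 7 and 8 discuss extensions and related work. The Appendix contains the proofs.

## 2. BACKGROUND AND PROBLEM

### Data Cubes

We represent a fact table by its *base cuboid*, a vector $x\in\mathbb N^N$ with one count for each combination of dimension values. A *cuboid* on a subset of the dimensions is obtained by summing over the others.

A *count query* is a set of base cells. We identify it with its indicator $q\in\{0,1\}^N$, so its true answer is $q\cdot x$. Cells of any cuboid, slices, dices, and unions of these are count queries.

### Differential Privacy

An *online algorithm* holds $x$ and receives at most $T$ queries. It must give the answer $a_t$ before it sees $q_{t+1}$. An *analyst* is a rule that chooses each query from the earlier answers. A *fixed session* is a query sequence that does not depend on the answers; the algorithm still sees it one query at a time.

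*Definition 1.* (*Differential Privacy* [11]) An online algorithm is $(\epsilon,\delta)$-DP if, for every analyst, all tables $x,x'$ that differ by the addition or removal of one row, and every set $S$ of transcripts,
$$\Pr_x[S]\le e^\epsilon\Pr_{x'}[S]+\delta .$$
It is $\epsilon$-DP if $\delta=0$.

Applying the definition $g$ times gives, for tables that differ by $g$ rows,
$$\Pr_x[S]\le e^{g\epsilon}\big(\Pr_{x'}[S]+g\delta\big).\tag{1}$$
We write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|z|/b}/(2b)$.

### Problem Description

*Definition 2.* (*Consistency*) An online algorithm is *consistent* if, with probability one, some $y\in\mathbb R^N$ satisfies $a_t=q_t\cdot y$ for all $t$. It is *nonnegatively consistent* if $y$ can be chosen with $y\ge0$.

**Measuring Noise.** We use two measures for an algorithm $\mathcal K$:
$$\mathrm{MSE}(\mathcal K)=\sup_{x,\ \text{fixed session}}\ \max_t\ \mathrm E\,(a_t-q_t\cdot x)^2,$$
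$$\mathrm{Err}(\mathcal K)=\sup_{x,\ \text{analyst}}\ \mathrm E\,\max_t|a_t-q_t\cdot x| .$$
For unbiased algorithms, the first is the max-variance objective of [9]. As usual, the suprema allow the session or analyst to be tailored to the table. The number of rows is unrestricted unless we say otherwise.

**Parameters.** Throughout, $T\ge2$, $0<\epsilon\le1$, and $0\le\delta\le10^{-4}\epsilon^2$. Put
$$m=\min\{T,N\},\qquad L=\ln(eN/m),\qquad \ell=\min\{T,L\},$$
$$\theta=\frac1\epsilon\sqrt{\ell\cdot\min\{\ell,\ln(1/\delta)\}} .\tag{2}$$
Thus $\theta\ge1/\epsilon$, and $\theta=\ell/\epsilon$ when $\delta=0$. We will show that the optimal MSE of a consistent algorithm is $\Theta(m\theta^2)$ and the optimal Err is $\Theta(m\theta)$. We assume exact real arithmetic and exact sampling.

## 3. ONLINE NOISE CONTROL FRAMEWORK

### Two Baseline Algorithms $\mathcal K_{\sf base}$ and $\mathcal K_{\sf new}$

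Algorithm $\mathcal K_{\sf base}$ adds $\mathrm{Lap}(1/\epsilon)$ to every base cell and answers from the result. It is consistent, and its MSE is $2N/\epsilon^2$.

Algorithm $\mathcal K_{\sf new}$ adds $\mathrm{Lap}(T/\epsilon)$ to each query that is linearly independent of the earlier ones. It derives all other answers from those already given. It is also consistent, but the derivation can magnify the noise.

EXAMPLE 3.1. *For $t=1,\dots,r$, ask for the set of base cells $\{t,t-1,t-3\}$, omitting indices below 1. Then ask for $\{r\}$. The last query is a linear combination of the others. Its coefficients are the first $r$ Taylor coefficients of $1/(1+z+z^3)$, which grow at a rate above $1.46^r$. So $\mathcal K_{\sf new}$ has exponentially large variance, although no query contains more than three cells.*

### Algorithm $\mathcal K_{\sf grow}$

Let $V$ be the span of the queries seen so far. Consistency fixes the answer to every vector in $V$. A new query $q\notin V$ leaves one degree of freedom, which we can fill by measuring $q-f$ for any $f\in V$. The choice of $f$ is the choice of a noise source.

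We keep a positive weight $w(i)$ for each base cell, and write $\|f\|_w^2=\sum_iw(i)f(i)^2$. The new source is the least-squares residual of $q$ in this norm. Raising $w(i)$ discourages later sources from depending on cell $i$.

A cell whose weight reaches 1 is *closed*. It is measured once on its own, and that noisy value replaces its count from then on.

> 1: $w(i)\leftarrow m/N$ for all $i$; all cells are open; $V\leftarrow\{0\}$; $\tilde x\leftarrow x+\nu$;
>
> 2: **for** each arriving query $q$ **do**
>
> 3: &emsp;**if** $q\notin V$ **then**
>
> 4: &emsp;&emsp;replace $w$ by a solution of program (3);
>
> 5: &emsp;&emsp;create the source $u\leftarrow(q-f)/\|q-f\|_w$, where $f\in V$ minimizes $\|q-f\|_w$; $V\leftarrow\mathrm{span}(V,u)$;
>
> 6: &emsp;&emsp;$o(u)\leftarrow\sum_{i\text{ open}}u(i)\tilde x(i)+\sum_{i\text{ closed}}u(i)\bar x(i)+\text{noise}$;
>
> 7: &emsp;&emsp;**for** each open $i$ with $w(i)=1$: $\bar x(i)\leftarrow\tilde x(i)+\text{noise}$; $w(i)\leftarrow2$; close $i$;
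>
> 8: &emsp;write $q=\sum_jc_ju_j$ in terms of the sources, and **answer** $\sum_jc_j\,o(u_j)$.

**Algorithm 1:** $\mathcal K_{\sf grow}$. Program (3), the noise, and the vector $\nu$ are specified in Section 4.

The sources are linearly independent, so some $y$ satisfies $u_j\cdot y=o(u_j)$ for every $j$. This $y$ agrees with all the answers. Hence $\mathcal K_{\sf grow}$ is consistent.

## 4. OPTIMIZING THE NOISE SOURCES ONLINE

The sources must meet two requirements. For privacy, no cell may contribute much to them in total. For accuracy, every count query in their span must have small coefficients.

### 4.1 Choosing the Weights

We would like to raise $w(i)$ where $u(i)^2$ is large. The increase has to come before $u$ is measured, and $u$ itself depends on the weights. We resolve this circularity with an optimization. Let $R(w')=\min_{f\in V}\|q-f\|^2_{w'}$. Line 4 solves
$$\begin{aligned}\text{maximize }\ &\ln R(w')-\sum_{i\text{ open}}\int_{w(i)}^{w'(i)}\min\{1,\ln(s/w(i))\}\,ds\\ \text{s.t. }\ &w(i)\le w'(i)\le1\ \text{ for open }i,\qquad w'(i)=2\ \text{ for closed }i.\end{aligned}\tag{3}$$
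The function $R$ is a minimum of linear functions, and the integrand is nondecreasing. So (3) is a convex program in at most $N$ variables. It does not involve the table.

LEMMA 1. *Let $w'$ solve (3), and let $u$ be the resulting source. Then (i) $|u(i)|\le1$ for all $i$; (ii) $u(i)^2\le\ln(w'(i)/w(i))$ whenever $w'(i)<1$; and (iii) $\sum_i(w'(i)-w(i))\le1$.*

The algorithm reads $\tilde x$ only through *measurements* of the form $v_j\cdot\tilde x+\text{noise}$. In line 6, $v_j$ is $u$ restricted to the open cells. In line 7, it is a coordinate vector.

LEMMA 2. *For every query sequence, at most $2m$ cells are closed, the total weight is at most $4m$, and there are at most $3m$ measurements. Every cell $i$ satisfies*
$$\sum_j|v_j(i)|\le T+1,\qquad\sum_jv_j(i)^2\le\ell+1 .$$

### 4.2 Bounding the Noise Magnification

Each source is orthogonal to the earlier ones, but in a different inner product each time. Because the weights never decrease, a form of Bessel's inequality still holds.

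Draw $3m$ independent noise values in advance, and let $Z$ be the vector of these values. Lines 6 and 7 use them in order.

LEMMA 3. *At any time, for every $q\in V$ with $\|q\|_\infty\le1$, the answer computed by line 8 equals $q\cdot x+q\cdot\nu+\gamma\cdot Z$. The vector $\gamma$ depends only on $q$ and the queries asked, and $\|\gamma\|_2^2\le12m$.*

### 4.3 Choosing the Noise

The entries of $Z$ have mean zero and standard deviation $\sigma=4\theta$. There are three cases.

- (a) If $\ln(1/\delta)<\ell$, they are Gaussian and $\nu=0$.
- (b) Otherwise, if $T\le L$, they are Laplace and $\nu=0$.
- (c) Otherwise they are Gaussian. Independently for each cell, $\nu(i)\sim\mathrm{Lap}(2/\epsilon)$ with probability $p=m/N$, and $\nu(i)=0$ with probability $1-p$.

In case (c), only $m$ cells are perturbed on average. This suffices to make the Gaussian measurements $\epsilon$-DP.

LEMMA 4. *Let $0<p\le1$, and let $G(s)=\exp(-\beta(s-s_0)^2/2)$ with $0\le\beta\le\epsilon^2/(8\ln(e/p))$. Let $Y\sim\mathrm{Lap}(2/\epsilon)$ and $F(s)=(1-p)G(s)+p\,\mathrm E\,G(s+Y)$. Then $\ln F$ is $\epsilon$-Lipschitz.*

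THEOREM 1. *$\mathcal K_{\sf grow}$ is consistent and $(\epsilon,\delta)$-DP. It is unbiased on fixed sessions, and*
$$\mathrm{MSE}(\mathcal K_{\sf grow})\le200\,m\theta^2,\qquad\mathrm{Err}(\mathcal K_{\sf grow})\le26\,m\theta .$$

## 5. MATCHING LOWER BOUNDS

The lower bound has two stages. We first obtain inaccurate answers on many disjoint sets. We then ask for a union of these sets, and consistency forces the errors to add up.

For single cells, the first stage is a standard fact.

LEMMA 5. *Fix a set of base cells. Give each one count $0$ or $\lceil1/\epsilon\rceil$, independently and uniformly, and leave the other cells empty. Every $(\epsilon,\delta)$-DP estimate of one of these counts has expected absolute error at least $1/(30\epsilon)$.*

To raise $1/\epsilon$ to $\theta$, we use a random drill-down. The analyst asks for both halves of the current set of cells, continues into a random half, and repeats. The abandoned halves are disjoint, so an offline algorithm could measure each with noise $O(1/\epsilon)$. An online algorithm cannot tell which half will be abandoned, and it must protect a row that is counted at every level.

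LEMMA 6. *There is a distribution over tables and, independently, over fixed sessions of at most $T-1$ queries, with $J\ge m/8$ of the queries designated as $P_1,\dots,P_J$, such that the following holds. The sets $P_j$ are pairwise disjoint, and the errors $e_j$ of every $(\epsilon,\delta)$-DP online algorithm on them satisfy*
$$\sum_{j=1}^J\mathrm E|e_j|\ge cJ\theta$$
*for an absolute constant $c>0$. The number $J$ is not random, and every base cell has count $O(\ell/\epsilon)$.*

Lemma 6 does not assume consistency.

THEOREM 2. *Every consistent $(\epsilon,\delta)$-DP online algorithm $\mathcal K$ has $\mathrm{MSE}(\mathcal K)=\Omega(m\theta^2)$ and $\mathrm{Err}(\mathcal K)=\Omega(m\theta)$, with absolute constants.*

COROLLARY 1. *Even on tables with at most $n$ rows, where $n\ge2/\epsilon$, every such algorithm has $\mathrm{Err}=\Omega(\min\{T/\epsilon,\,N/\epsilon,\,n\})$.*

## 6. ENFORCING NONNEGATIVITY

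### 6.1 Cuboid Queries

In this subsection each query asks for all cells of one cuboid. Following [9], the *cuboid error* is the average absolute error over those cells.

EXAMPLE 6.1. *A table records* Clinic *and* Drug, *each with $\lambda$ values, together with many yes/no properties of the drug. The analyst asks for* {Clinic, Drug}. *Only then does she choose a property $B$ and ask for* {Drug, $B$} *and* {Clinic, $B$}.

*Rolling the first answer up to* {Clinic, $B$} *gives an error of order $\sqrt\lambda/\epsilon$ per clinic. To correct it, the publisher must give some rows the wrong value of $B$. In a signed table, positive and negative corrections can cancel within each drug. In a nonnegative table they cannot, and they appear in the empty cells of* {Drug, $B$}.

THEOREM 3. *For all integers $k,\lambda\ge2$, there is a cube with $k$ dimensions of cardinality $\lambda$ and $O(k\lambda^2)$ binary dimensions for which the following holds. For every nonnegatively consistent $(\epsilon,\delta)$-DP online algorithm, there are a table with at most $\lambda^k\lceil1/\epsilon\rceil$ rows and a fixed session of $k+1$ cuboids, each of at most $k$ dimensions, in which some cuboid has expected cuboid error at least*
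$$\frac{(\lambda/12)^{(k-1)/2}}{120\,\epsilon}.$$

All three requirements are needed for this bound. The next theorem shows this using known constructions [5, 25].

THEOREM 4. *Consider sessions of $T$ cuboids, each with at most $k$ dimensions of cardinality at most $\lambda$. An $\epsilon$-DP algorithm can achieve expected maximum cell error $O(6^kT\ln(T(2\lambda)^k)/\epsilon)$ while being any one of the following: (i) online with nonnegative answers; (ii) offline and nonnegatively consistent; (iii) online and consistent.*

### 6.2 Count Queries

Algorithm $\mathcal K_{\sf near}$ tracks the set of nonnegative tables that agree with its answers,
$$C_t=\{y\ge0:\ q_s\cdot y=a_s\text{ for all }s\le t\}.$$
The admissible answers to $q_t$ form a closed interval $I_t=\{q_t\cdot y:y\in C_{t-1}\}$, which is determined by the transcript. If $I_t$ is a single point, the algorithm returns it. Otherwise it samples $a_t\in I_t$ with density proportional to $\exp(-\eta\Phi_t(a))$, where
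$$\Phi_t(a)=\min\{\|y-x\|_1:\ y\in C_{t-1},\ q_t\cdot y=a\},$$
$$\eta=\max\Big\{\frac{\epsilon}{2T},\ \frac{\epsilon}{4\sqrt{2T\ln(1/\delta)}}\Big\}.$$

THEOREM 5. *(i) $\mathcal K_{\sf near}$ is nonnegatively consistent and $(\epsilon,\delta)$-DP, and*
$$\mathrm{Err}(\mathcal K_{\sf near})\le\frac{6T}{\epsilon}\sqrt{T\min\{T,\ln(1/\delta)\}}.$$
*(ii) If $N\ge2^T$, this is optimal up to a constant factor among consistent algorithms. (iii) For all $T$ and $N$, every nonnegatively consistent $\epsilon$-DP online algorithm has $\mathrm{MSE}=\Omega(m^2/\epsilon^2)$.*

Part (iii) should be compared with the optimum $\Theta(m\ell^2/\epsilon^2)$ for signed tables.

## 7. DISCUSSION AND EXTENSIONS

### 7.1 Sessions of Unknown Length

$\mathcal K_{\sf grow}$ need not know $T$. Start with weights $1/N$, and use case (c) with $p=1/N$ and $\sigma=4\ln(eN)/\epsilon$. The proof of Lemma 2 gives $\sum_jv_j(i)^2\le\ln(eN)+1$ however long the session lasts. So the algorithm is $\epsilon$-DP and never exhausts its budget.

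For the first $t$ queries, the remaining estimates hold with $m=\min\{t,N\}$. The MSE is therefore $O(t\ln^2(eN)/\epsilon^2)$, and the adaptive error is $O(t\ln(eN)/\epsilon)$.

### 7.2 Comparison with a Known Workload

Our optimality is in the worst case over sessions. No consistent online algorithm can be close to the offline optimum on every session.

To see this, take $T-1\le N$ single cells followed by one union of them. This workload has sensitivity 2, so its offline variance is $O(1/\epsilon^2)$. Lemma 5 and the proof of Theorem 2 show that some such session has online MSE $\Omega(T/\epsilon^2)$.

### 7.3 What Remains Open

For $\delta=0$ and $\ln N\le T\le N/2$, the optimal Err with nonnegative consistency lies between $\Omega(T\ln(N/T)/\epsilon)$ and $O(\min\{T^2,N\}/\epsilon)$. The bound $O(N/\epsilon)$ comes from clipping the base cells of $\mathcal K_{\sf base}$ at zero. We do not know whether $T\cdot\mathrm{polylog}(N)/\epsilon$ is achievable.

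Both algorithms work with vectors of length $N$, so they do not avoid the cost of enumerating a very large base cuboid. Our upper bounds allow fractional counts. We have not evaluated the algorithms experimentally.

## 8. RELATED WORK

For a known workload, Barak *et al.* [5] enforce consistency by linear programming. Hay *et al.* [17], Li *et al.* [20], and Ding *et al.* [9] use least squares. Abowd *et al.* [1] show that nonnegative output can cost a logarithmic factor even offline. Theorem 3 shows a cost polynomial in the cardinality when the cuboids arrive in sequence.

Hardt and Talwar [15] show that $T\le N/2$ random queries need mean squared error $\Omega(T\ell/\epsilon^2)$ offline under $\epsilon$-DP. The fixed-session bound in Theorem 1 is larger by a factor of $\ell$.

Bun, Steinke, and Ullman [7] separate offline, online, and adaptive queries. Nikolov, Tang, and Ullman [24] construct matrix factorizations online, and Nikolov and Tang [23] study adaptive linear queries. These are the closest works on choosing measurements online. To our knowledge, none of them requires the answers to agree with one table.

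A lower bound in [23] follows a path in a binary search tree, as Lemma 6 does. Related lower bounds for continual counting appear in [4, 16]. Testing an error vector against random subsets goes back to Dinur and Nissim [10]. Products of random signs are used for marginals in [19].

Our algorithms draw on several earlier ideas. Weighted ellipsoids shape the noise offline in [22], and leverage scores are tracked online in [8]. Privacy loss is accounted for separately for each individual in [13]. Zou [26] obtains pure DP by Laplace perturbation of the input, which is also the role of $\nu$ in Lemma 4.

Each step of $\mathcal K_{\sf near}$ is an exponential mechanism [21] whose score is a distance to feasibility, as in [3]. Its analysis uses a convexity bound of Kalai and Vempala [18].

## 9. CONCLUSIONS

We determined, up to constant factors, the worst-case error of answering count queries privately and online from one real-valued base cuboid. The upper bound comes from least-squares noise sources with increasing weights. The lower bound comes from random drill-downs followed by one roll-up. When the base cuboid must also be nonnegative, three 2-dim cuboids of a wide table already separate the online and offline errors exponentially.

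## APPENDIX: Proofs

**Proof of Lemma 1.** All weights are positive and $q\notin V$. So $R>0$, and the minimizer $f$ is unique and depends smoothly on the weights. The feasible box is compact, so (3) has a solution.

By the optimality of $f$, we have $\partial\ln R/\partial w'(i)=(q(i)-f(i))^2/R=u(i)^2$. The derivative of the objective in an open coordinate is therefore
$$u(i)^2-\min\{1,\ln(w'(i)/w(i))\}.$$

If $w'(i)<1$, this derivative is at most zero, which gives (i) and (ii) for that cell. If $w'(i)\ge1$, then (i) follows from $\sum_iw'(i)u(i)^2=1$.

If $w'(i)>w(i)$, the derivative is at least zero. Since $1-1/z\le\min\{1,\ln z\}$ for $z\ge1$, we get $w'(i)-w(i)\le w'(i)u(i)^2$. Summing over these cells gives (iii). □

**Proof of Lemma 2.** There are at most $m$ sources. The sum $\sum_i\min\{1,w(i)\}$ starts at $m$. By Lemma 1(iii) it rises by at most 1 per source, so it never exceeds $2m$. Hence at most $2m$ cells are closed. Closing a cell adds 1 to its weight, so the total weight is at most $4m$. There are at most $m+2m$ measurements.

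Cell $i$ appears in at most $T+1$ measurements, each time with a coefficient of magnitude at most 1. This bounds both sums by $T+1$.

In every step that leaves $i$ open, Lemma 1(ii) applies. These bounds telescope to at most $\ln(N/m)=L-1$. The step that closes $i$ contributes at most 1 in line 6 and exactly 1 in line 7. Later steps contribute nothing. So $\sum_jv_j(i)^2\le L+1$ as well. □

**Proof of Lemma 3.** Let $u_1,\dots,u_r$ be the sources. Let $w_j$ be the weights used to define $u_j$, with $w_0$ the initial weights. Let $S_j$ be the set of cells closed just after $u_j$ is measured, with $S_0=\varnothing$. Write $q=\sum_jc_ju_j$, and put $f_j=\sum_{s\le j}c_su_s$.

In the inner product given by $w_j$, the source $u_j$ is a unit vector orthogonal to $f_{j-1}$. Also $w_j\ge w_{j-1}$, and $w_j=w_{j-1}+1$ on $S_{j-1}$. Therefore
$$\|f_j\|^2_{w_j}=c_j^2+\|f_{j-1}\|^2_{w_j}\ge c_j^2+\|f_{j-1}\|^2_{w_{j-1}}+\sum_{i\in S_{j-1}}f_{j-1}(i)^2 .$$
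Summing over $j$ and using Lemma 2 gives
$$\sum_{j\le r}c_j^2+\sum_{j<r}\sum_{i\in S_j}f_j(i)^2\le\|q\|^2_{w_r}\le4m.\tag{4}$$

The answer is $q\cdot\tilde x$ plus a linear combination of the noise values. The noise added to $o(u_j)$ has coefficient $c_j$. The noise added to $\bar x(i)$, for $i\in S_j$, has coefficient
$$\sum_{s>j}c_su_s(i)=q(i)-f_j(i).$$
This is zero if $j=r$. Otherwise its square is at most $2+2f_j(i)^2$. At most $2m$ cells are closed, so (4) gives $\|\gamma\|_2^2\le2\cdot4m+2\cdot2m=12m$. □

**Proof of Lemma 4.** Put $b=\epsilon/2$, $\Lambda=\ln(e/p)$, and $\beta_0=b^2/(2\Lambda)$. Then $\beta\le\beta_0$.

Let $H(s)=\mathrm E\,G(s+Y)$. The logarithm of the density of $Y$ is $b$-Lipschitz, so $|H'|\le bH$. Fix $s$, and let $a=|G'(s)|/G(s)$. If $a\le2b$, then $|F'(s)|\le2bF(s)$ at once.

Otherwise write $a=b(1+z)$ with $z>1$. Integrating only in the direction in which $G$ increases gives
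$$\frac{H(s)}{G(s)}\ge\frac b2\int_0^\infty e^{(a-b)t-\beta_0t^2/2}\,dt\ge\frac b2\sqrt{\frac\pi{2\beta_0}}\,e^{(a-b)^2/(2\beta_0)}=\frac{\sqrt{\pi\Lambda}}2\,e^{\Lambda z^2}.$$
Since $z>1$, we have $e^{\Lambda z^2}\ge e^{z^2}/p$ and $(\sqrt\pi/2)e^{z^2}\ge1+z$. Thus $aG(s)\le bpH(s)$. It follows that
$$|F'(s)|\le aG(s)+bpH(s)\le2bpH(s)\le\epsilon F(s).\qquad\square$$

**Proof of Theorem 1.** Consistency was shown in Section 3.

*Privacy.* It suffices to consider deterministic analysts. We prove privacy for the list of all measurement outcomes $z_j=v_j\cdot\tilde x+Z_j$, which determines the transcript. Pad this list with measurements of the zero vector, so that it has length $3m$.

Each $v_j$ is a function of $z_1,\dots,z_{j-1}$. If $\psi$ is the noise density, the density of the list given $\tilde x$ is
$$\prod_j\psi(z_j-v_j\cdot\tilde x).\tag{5}$$
Let the two tables differ by one row in cell $i$.

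In case (a), the logarithm of the density ratio is
$$\pm\sum_jv_j(i)Z_j/\sigma^2+\sum_jv_j(i)^2/(2\sigma^2).$$
By Lemma 2 and $\ell+1\le2\ell$, the second term is at most $\rho=\epsilon^2/(16\ln(1/\delta))$, and $\rho\le\epsilon/2$. The first term is a martingale $M$ with conditionally Gaussian increments, and $\mathrm E\,e^{tM}\le e^{t^2\rho}$ for all $t$. So the logarithm exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2/(16\rho))=\delta$. This implies $(\epsilon,\delta)$-DP.

In case (b), $\theta=T/\epsilon$, and the Laplace scale is $\sigma/\sqrt2\ge(T+1)/\epsilon$. By Lemma 2, the logarithm of (5) changes by at most $\epsilon$.

In case (c), $\sigma=4L/\epsilon$ and $L=\ln(e/p)$. Fix the outcomes and all coordinates of $\tilde x$ other than $i$. As a function of $\tilde x(i)$, (5) is a constant multiple of a function $G$ as in Lemma 4, with
$$\beta=\sum_jv_j(i)^2/\sigma^2\le2L/\sigma^2=\epsilon^2/(8L).$$
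By that lemma, averaging over $\nu(i)$ gives a density that changes by a factor of at most $e^\epsilon$ when $x(i)$ changes by 1. Averaging over the other coordinates of $\nu$ preserves this bound.

*Fixed Sessions.* The vector $\gamma$ of Lemma 3 is not random here. So each answer is unbiased, and its variance is at most
$$12m\sigma^2+Np\cdot8/\epsilon^2=192m\theta^2+8m/\epsilon^2\le200m\theta^2 .$$

*Adaptive Analysts.* Lemma 3 holds for every query sequence. Hence every error is at most $\|\nu\|_1+\sqrt{12m}\,\|Z\|_2$. The expectation of this quantity is at most $2m/\epsilon+\sqrt{12m}\sqrt{3m}\,\sigma\le26m\theta$. □

**Proof of Lemma 5.** Let $g=\lceil1/\epsilon\rceil$, so $g\epsilon\le2$. Condition on the other counts. Let $p_0$ and $p_g$ be the probabilities that the estimate is at least $g/2$ when the count is $0$ and $g$, respectively.

By (1), $p_g\le e^2p_0+0.01$. Hence $p_0+(1-p_g)\ge0.99/e^2$. The expected error is at least $\frac g2\cdot\frac12\cdot\frac{0.99}{e^2}\ge\frac1{30\epsilon}$. □

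**Proof of Lemma 6.** If $\ell<2048$, then $\theta\le2048/\epsilon$. Ask for $J=\min\{T-1,N\}$ single cells and apply Lemma 5. From now on assume $\ell\ge2048$, which implies $m=T$.

*Construction.* Put
$$D=\lfloor\ell/4\rfloor,\qquad K=\Big\lfloor\frac{T-1}{2D}\Big\rfloor,\qquad\kappa=\min\Big\{\frac D{512},\frac{\ln(1/\delta)}8\Big\},$$
$$g=\lfloor\kappa/\epsilon\rfloor,\qquad s=g\sqrt{D/(128\kappa)} .$$
Then $\kappa\ge1$, $g\ge\kappa/(2\epsilon)$, $g\le s/2$, and $s=\Omega(\theta)$. Also $KD\ge T/8$ and $K2^D\le Te^{L-1}=N$.

Arrange $K2^D$ base cells as the leaves of $K$ complete binary trees of depth $D$. Identify each node with its set of leaves. Give the leaves independent counts, uniform on $\{0,\dots,10g-1\}$, and leave the other cells empty.

Process the trees in order, starting each at its root. At step $t=1,\dots,D$, ask for both children of the current node, labeled $+1$ and $-1$. Then move to child $b_t$, where $b_t$ is a fresh uniform sign. This uses $2KD\le T-1$ queries. Designate the $J=KD$ children that are not entered. They are pairwise disjoint.

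*Reduction to One Tree.* Fix a tree. Let $e_t^+$ and $e_t^-$ be the errors on the two children at step $t$, and let $\xi_t=e_t^+-e_t^-$.

Because the algorithm is online, $b_t$ is independent of the table and of everything up to and including these two answers. So the designated child has expected absolute error
$$\tfrac12\mathrm E\big(|e_t^+|+|e_t^-|\big)\ge\tfrac12\mathrm E|\xi_t|.$$
It suffices to prove $\sum_t\mathrm E|\xi_t|>sD/40$. Suppose that this fails.

*A Test Statistic.* Let $\phi(z)=\max\{-1,\min\{1,z/s\}\}$. For a table $x$, a choice $b$ of all the paths, and a list $a$ of answers, define
$$S(x,b,a)=\sum_{t=1}^Db_t\phi(\xi_t)=\sum_{t=1}^D\phi(b_t\xi_t),$$
where the errors are computed relative to $x$.

When the algorithm runs on $x$, the summands are martingale differences bounded by 1. Put $h=gD/(4s)$. Azuma's inequality gives
$$\Pr[S\ge h]\le e^{-4\kappa},\qquad\Pr[S\le-h]\le e^{-4\kappa},\tag{6}$$
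since $h^2/(2D)=4\kappa$.

*Adding Rows.* Let $x'$ be $x$ with $g$ more rows in the leaf at the end of the path in our tree. For the same answers, replacing $x$ by $x'$ lowers every $b_t\xi_t$ by $g$. No summand of $S$ increases. Each summand with $|\xi_t|\le s/2$ falls by exactly $g/s$.

Run the algorithm on $x$, and consider three events.

- By Markov's inequality, $\sum_t|\xi_t|\le sD/4$ with probability at least $0.9$. In that case at least $D/2$ steps have $|\xi_t|\le s/2$, so $S(x',b,a)\le S(x,b,a)-2h$.
- With probability $0.9$, the table $x'$ is still in the support of our distribution.
- By (6), $S(x,b,a)\le h$ with probability at least $1-e^{-4\kappa}$.

Let $\mathcal A$ be the event that $x'$ is in the support and $S(x',b,a)\le-h$. The three events together imply $\mathcal A$. So when the algorithm runs on $x$,
$$\Pr[\mathcal A]\ge0.8-e^{-4}>0.78.$$

Now run the algorithm on $x'$ instead. For each fixed $b$, the map $x\mapsto x'$ is injective, and all tables in the support are equally likely. So the probability of $\mathcal A$ is now at most the second probability in (6), which is at most $e^{-4\kappa}$.

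For each fixed $x$ and $b$, the session is fixed, and (1) compares the two runs. Averaging over $x$ and $b$ gives
$$0.78<e^{\kappa}\big(e^{-4\kappa}+g\delta\big).$$
The first term on the right is at most $e^{-3}$. If $\delta>0$, the second is at most $e^{2\kappa}\delta/\epsilon\le\delta^{1/4}\le0.1$, using $e^{2\kappa}\le\delta^{-1/4}$ and $\epsilon\ge\delta^{1/2}$. If $\delta=0$, it vanishes. This is a contradiction. □

**Proof of Theorem 2 and Corollary 1.** Run the session of Lemma 6. At least one query remains. By consistency, the error on a union of designated sets is the sum of their errors.

For Err, the analyst asks for the union of the sets with positive error or the union of those with negative error, whichever has the larger total in absolute value. The resulting error is at least $\frac12\sum_j|e_j|$, and its expectation is at least $cJ\theta/2$.

For MSE, include each $P_j$ in the union independently with probability $1/2$. This choice does not depend on the answers. Given the $e_j$, the final error has variance $\frac14\sum_je_j^2$. Its mean square is therefore at least
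$$\frac14\sum_j\mathrm E\,e_j^2\ge\frac1{4J}\Big(\sum_j\mathrm E|e_j|\Big)^2\ge\frac{c^2J\theta^2}4 .$$

In both cases, some choice of the table and of the analyst's coins does at least as well as the average. This proves the theorem.

For the corollary, let $g=\lceil1/\epsilon\rceil$. Use Lemma 5 on $J=\min\{T-1,N,\lfloor n/g\rfloor\}$ single cells. The table has at most $n$ rows, and the first argument above gives $\mathrm{Err}\ge J/(60\epsilon)$. □

**Proof of Theorem 3.** There is a family $\mathcal F$ of $O(\lambda^2)$ functions $\chi:[\lambda]\to\{\pm1\}$ such that, for uniform $\chi\in\mathcal F$, the values $\chi(1),\dots,\chi(\lambda)$ are uniform and 4-wise independent [2].

*Construction.* The cube has dimensions $A_1,\dots,A_k$ with values in $[\lambda]$. It also has a sign-valued dimension $B_{j,\chi}$ for each $2\le j\le k$ and $\chi\in\mathcal F$.

For each $(i_1,\dots,i_k)$, consider the base cell with these values of $A_1,\dots,A_k$ and with $B_{j,\chi}=\chi(i_j)$ for all $j$ and $\chi$. Fill these $\lambda^k$ cells as in Lemma 5.

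Choose $\chi_2,\dots,\chi_k\in\mathcal F$ independently and uniformly, and write $B_j=B_{j,\chi_j}$. The session first asks for $Q_0=\{A_1,\dots,A_k\}$. It then asks for $Q_j=\{A_j,B_j\}$ for $2\le j\le k$, and for $Q_1=\{A_1,B_2,\dots,B_k\}$.

Let $z$ be the array of errors in the answer to $Q_0$. It is independent of the $\chi_j$, because that answer is given first. By Lemma 5, $\mathrm E\|z\|_1\ge\lambda^k/(30\epsilon)$. For $i\in[\lambda]$, let $z_i$ be the slice of $z$ with $A_1=i$, and put
$$W_i=\sum_{i_2,\dots,i_k}z(i,i_2,\dots,i_k)\prod_{j=2}^k\chi_j(i_j).$$

*The $W_i$ Are Large.* Given $z$, we have $\mathrm E\,W_i^2=\|z_i\|_2^2$ and $\mathrm E\,W_i^4\le3^{k-1}\|z_i\|_2^4$. The second bound follows by induction on the number of factors. Indeed, if $X_1,\dots,X_\lambda$ are independent of $\chi$, then
$$\mathrm E\Big(\sum_t\chi(t)X_t\Big)^4\le3\,\mathrm E\Big(\sum_tX_t^2\Big)^2\le3\Big(\sum_t\sqrt{\mathrm E X_t^4}\Big)^2 .$$
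Hölder's inequality gives $\mathrm E|W_i|\ge(\mathrm EW_i^2)^{3/2}/(\mathrm EW_i^4)^{1/2}$ when $z_i\neq0$. Hence, given $z$,
$$\mathrm E|W_i|\ge3^{-(k-1)/2}\|z_i\|_2\ge(3\lambda)^{-(k-1)/2}\|z_i\|_1 .$$
Summing over $i$ and averaging over $z$,
$$\mathrm E\sum_i|W_i|\ge\frac{\lambda\,(\lambda/3)^{(k-1)/2}}{30\epsilon}.\tag{7}$$

*The Later Errors Bound the $W_i$.* Let $y\ge0$ agree with all the answers. Let $\Delta_j$ be the sum of the absolute errors over the cells of $Q_j$.

Call a base cell *mislabeled* if $B_j\ne\chi_j(A_j)$ for some $j$. Every such base cell rolls up into a cell of some $Q_j$, $j\ge2$, whose true count is zero. Since $y\ge0$, the total mass of $y$ on mislabeled cells is at most $\sum_{j\ge2}\Delta_j$. The table $x$ has no mass there.

Now $W_i$ is the sum of $(y-x)\prod_j\chi_j(A_j)$ over the base cells with $A_1=i$. Let $W_i'$ be the same sum with $\prod_jB_j$ in place of $\prod_j\chi_j(A_j)$. Then $\sum_i|W_i'|\le\Delta_1$. The two products differ only on mislabeled cells, and by at most 2. Therefore
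$$\sum_i|W_i|\le\Delta_1+2\sum_{j=2}^k\Delta_j.\tag{8}$$

Suppose every expected cuboid error is at most $\alpha$, for each of these finitely many tables and sessions. The cuboid $Q_1$ has $2^{k-1}\lambda$ cells, and each $Q_j$ with $j\ge2$ has $2\lambda$. So the expectation of the right side of (8) is at most
$$\alpha\lambda\big(2^{k-1}+4(k-1)\big)\le\alpha\lambda\,2^{k+1}.$$
Comparing with (7) gives $\alpha\ge(\lambda/12)^{(k-1)/2}/(120\epsilon)$. □

**Proof of Theorem 4.** The expected maximum absolute value of $M$ independent $\mathrm{Lap}(b)$ variables is at most $b\ln(eM)$.

For (i), add $\mathrm{Lap}(T/\epsilon)$ to every requested cell and replace negative values by zero.

For (ii), add the same noise. Then choose a nonnegative base cuboid that minimizes the maximum deviation from the noisy values. The true table is a candidate, so the error is at most twice the largest noise magnitude.

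For (iii), suppose a cuboid $Q$ is requested. Measure every cuboid $S\subseteq Q$ that has not yet been measured, adding $\mathrm{Lap}(2^kT/\epsilon)$ to each cell. At most $2^kT$ cuboids are ever measured, so this is $\epsilon$-DP.

Let $H_A$ be the operator that subtracts the mean along dimension $A$. Form a signed base cuboid $y_S$ by applying $\prod_{A\in S}H_A$ to the noisy cuboid $S$, and spreading each entry uniformly over the other dimensions. Answer $Q$ by rolling up $\sum_{S\subseteq Q}y_S$.

If $S\not\subseteq Q$, then $y_S$ rolls up to zero on $Q$. So the sum of all the $y_S$ agrees with every answer, and the algorithm is consistent.

Without noise the answer is exact, as one sees by expanding $\prod_{A\in Q}(H_A+(I-H_A))=I$. Each $H_A$ at most doubles the maximum norm. So the error is at most $\sum_{S\subseteq Q}2^{|S|}\le3^k$ times the largest of at most $T(2\lambda)^k$ noise magnitudes. □

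**Proof of Theorem 5.**

*(i) Privacy and Accuracy.* Each $C_t$ is a nonempty polyhedron, so the algorithm is nonnegatively consistent. The function $\Phi_t$ is convex and is at least $|a-q_t\cdot x|$, so the sampling density is well defined.

Given the earlier transcript, $I_t$ does not depend on $x$, and one row changes $\Phi_t$ by at most 1. Each step is therefore $2\eta$-DP. If $\eta=\epsilon/(2T)$, the whole session is $\epsilon$-DP.

Otherwise we use advanced composition [12]: $T$ adaptive $\epsilon_0$-DP steps are $(\epsilon',\delta)$-DP with
$$\epsilon'=\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1).$$
For $\epsilon_0=2\eta$, each of the two terms is at most $\epsilon/2$.

Let $d_t$ be the $L^1$ distance from $x$ to $C_t$. Then $d_0=0$, $d_t=\Phi_t(a_t)$, and $\min_a\Phi_t(a)=d_{t-1}$. If $I_t$ is a point, then $d_t=d_{t-1}$. Otherwise, let $a^*$ minimize $\Phi_t$, and put
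$$M(\tau)=\int_{I_t}e^{-\tau\eta(\Phi_t(a)-d_{t-1})}\,da .$$
For $0<\tau<1$, convexity gives
$$\Phi_t(a^*+\tau(a-a^*))-d_{t-1}\le\tau\big(\Phi_t(a)-d_{t-1}\big).$$
A change of variables then shows $\tau M(\tau)\le M(1)$. Differentiating at $\tau=1$ gives $-M'(1)/M(1)\le1$. This says that the conditional expectation of $d_t-d_{t-1}$ is at most $1/\eta$.

Thus $\mathrm E\,d_T\le T/\eta$. Every answer has error at most $d_T$, and the stated bound follows.

*(ii) Optimality.* If $N\ge2^T$, then $m=T$ and $L\ge T\ln2-\ln T\ge0.3T$. So $\ell=\Theta(T)$, and Theorem 2 matches part (i).

*(iii) Fixed Sessions.* Fill $J=\min\{T-1,N\}$ cells as in Lemma 5, with $g=\lceil1/\epsilon\rceil$, and ask for each of them. Let $U_0$ be the sum of the answers for the empty cells, and $U_g$ the sum for the nonempty ones. The answers are nonnegative and $\delta=0$. So (1), applied to each cell, gives $\mathrm E\,U_g\le e^2\,\mathrm E\,U_0$.

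For a given table, ending the session with the union of the empty cells gives a fixed session. So does ending it with the union of the nonempty cells. By consistency, the final answers are $U_0$ and $U_g$, respectively.

With $\alpha=\sqrt{\mathrm{MSE}}$, we obtain $\mathrm E\,U_0\le\alpha$ and $\mathrm E\,U_g\ge Jg/2-\alpha$. Hence $\alpha\ge Jg/(2+2e^2)=\Omega(m/\epsilon)$. □
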